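# The Least Voltage Droop Compatible with Passivity in Grid-Forming Matching Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the averaged model of a power converter under the matching control of Arghir, Jouini and Dörfler. We ask how accurately its AC voltage amplitude can be regulated, at nominal frequency, without losing incremental passivity in the converter's rotating frame. For a compact set of feasible load currents, we determine the threshold between attainable and unattainable combinations of amplitude error and passivity shortage. The lower bound covers nonlinear dynamic controllers with full information. Static modulation feedback with a high-gain DC loop approaches it arbitrarily closely. In particular, exact regulation on a load set with nonempty interior is incompatible with passivity. Near no load, the least voltage droop is an explicit constant $g^*$. As the ratio $\rho/\chi$ of output resistance to reactance tends to zero, only a fraction asymptotic to $\frac32(\rho/\chi)^{2/3}$ of the open-loop droop can be removed.

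For a PID-controlled DC side and an inductive output impedance, the same constant decides stability. Every smooth amplitude loop that is exponentially stable at no load and has droop below $g^*$ is destabilized by a balanced passive RLC load drawing arbitrarily little current. Droops arbitrarily close to $g^*$ are compatible with global stability for all balanced, internally stable, passive linear loads.

## 1 Introduction

A grid-forming converter is expected to hold its terminal voltage and to remain stable in a circuit that is unknown at design time. The first task calls for a tight amplitude loop. The second is commonly addressed by making the converter incrementally passive, since this property survives interconnection.

Arghir, Jouini and Dörfler (2018) pursue both tasks with *matching control*, in which the modulation rotates at a frequency proportional to the DC voltage. For a constant modulation amplitude, they prove passivity relative to an equilibrium under a damping condition, following Caliskan and Tabuada (2014). See Monshizadeh et al. (2019) for a generalization. They then give two controllers that regulate the AC amplitude exactly from a measurement of the load current, and prove global stability when that current is constant. Regulation and passivity are both among their objectives. This raises the question of how far the two can be combined.

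Several obstructions to passivity of converters and machines are known. A machine that exports power and has a free phase is not passive in a synchronous frame (Jiang, 2026, Remark 3). Related low-frequency effects are studied by Chen et al. (2024) and Wu et al. (2026), and a relative-degree obstruction by Peng et al. (2026). These do not settle our question, because the converter considered here is passive until its amplitude loop is closed.

On the constructive side, Watson et al. (2021) design passive linear controllers that actuate both voltage components. They recall that pure integral control of the voltage vector precludes *strict* passivity. Yang et al. (2026) compute the least additive virtual impedance that passivates a given linear converter. We are not aware of an earlier determination of the best amplitude accuracy over all passivity-preserving controllers.

This paper makes three contributions.

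1. For converters that hold nominal frequency, we determine the trade-off between amplitude error and passivity shortage, except at its boundary. A test on pairs of load currents is necessary for all controllers. When it holds strictly, a static modulation feedback suffices. With zero shortage, this feedback needs no load measurement.
2. We evaluate the threshold. Exact regulation on a load set with interior always has a positive shortage. At small currents, passivity forces an explicit droop $g^*$.
3. For a PID loop on the DC side and an inductive output impedance, we show that $g^*$ is also the threshold for stability of smooth amplitude loops with all balanced passive loads. We also show that, with large DC gains, the nearly optimal controllers globally stabilize passive networks of any size whose equilibrium currents are within rating.

The proofs use three classical ideas. Passivity relative to every equilibrium forces a monotone steady-state relation (Hines et al., 2011). Our converse adapts the extension formula of McShane (1934), in the spirit of Minty (1962), to a single actuated coordinate. Finally, a non-passive system can be destabilized by a passive environment (Colgate and Hogan, 1988). Here that environment must also be balanced and must almost preserve the operating point. We achieve this by terminating the two sidebands separately, as in the two-port theory of Llewellyn (1952).

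Section 2 states the model and the objectives. Section 3 derives the trade-off, and Section 4 treats passive circuits. Section 5 evaluates the bounds, and Section 6 concludes.

## 2 The Converter Model and the Control Objectives

### 2.1 Preliminaries and coordinates

We identify $\mathbb R^2$ with $\mathbb C$ and write $\langle x,y\rangle=\operatorname{Re}(\bar xy)$ and $[t]_+=\max(t,0)$. A tilde denotes the deviation from an equilibrium, and $\Delta$ denotes the difference between two points. An AC quantity is represented in the *converter frame* by $z_{\alpha\beta}=je^{j\theta}z$, where $\theta$ is the modulation angle. This is the $dq$-frame of Arghir et al., turned so that the modulation is real.

### 2.2 The converter under matching control

Let $i$ be the inductor current, $v$ the AC capacitor voltage and $w$ the load current. The averaged model is

$$
\begin{aligned}
\dot\theta&=\eta v_{dc},\\
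C_{dc}\dot v_{dc}&=-G_{dc}v_{dc}+i_{dc}-\tfrac{\mu}{2}\operatorname{Re}i,\\
L\dot i&=-(R+j\eta v_{dc}L)i-v+\tfrac{\mu}{2}v_{dc},\\
C\dot v&=-(G+j\eta v_{dc}C)v+i-w .
\end{aligned}\tag{1}
$$

All parameters are positive. The inputs are the DC current $i_{dc}\in\mathbb R$ and the modulation amplitude $\mu$, whose admissible range is $[0,1]$. Let $v_0>0$ be the DC voltage reference, and put $\omega_0=\eta v_0$ and $u=\mu v_0/2$.

The DC-side PID controller is

$$
\dot\xi=\tilde v_{dc}=v_{dc}-v_0,\qquad
i_{dc}=i_0-K_p\tilde v_{dc}-K_i\xi-K_d\dot v_{dc},\tag{2}
$$

with $K_p,K_d\ge0$ and $K_i>0$. With $M=C_{dc}+K_d$ and $D=G_{dc}+K_p$, it gives

$$
M\ddot\xi+D\dot\xi+K_i\xi=i_0-G_{dc}v_0-\frac{u\operatorname{Re}i}{v_0}.\tag{3}
$$

Set $Z=R+j\omega_0L$, $Y=G+j\omega_0C$ and $a=(1+ZY)^{-1}$. The *output impedance* is

$$Z_o=aZ=(Z^{-1}+Y)^{-1}=\rho+j\chi,\qquad \rho>0 .$$

Whatever the controller, a steady state with $v_{dc}=v_0$ satisfies

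$$
v=au-Z_ow,\qquad i=Yv+w,\tag{4}
$$

and hence $u=Zi+v$. Every solution of (4) with real $u$ therefore obeys

$$
\langle v,w\rangle=u\langle a,w\rangle-\rho|w|^2
=u\operatorname{Re}i-R|i|^2-G|v|^2 .\tag{5}
$$

Since (4) is linear, (5) also holds for differences and derivatives of steady states.

### 2.3 Control objectives

Let $r>0$ be the amplitude reference. Let $\mathcal S\subset\mathbb C$ be a compact set of rated load currents with at least two points. Put $I=\max_{w\in\mathcal S}|w|$ and $\bar\varepsilon=|Z_o|I$. The constant input $u=r/|a|$ has amplitude error at most $\bar\varepsilon$, so we consider tolerances $\varepsilon\in[0,\bar\varepsilon]$. The following assumption is in force throughout.

**Assumption 1 (Feasibility).** $2\bar\varepsilon<r$ and $r+2\bar\varepsilon<|a|v_0/2$.

For $w\in\mathcal S$ and $|A-r|\le\bar\varepsilon$, we then have $A>|Z_ow|$. The equation $|v|=A$ thus has exactly one nonnegative solution $u$, namely

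$$
U_A(w)=\operatorname{Re}(Zw)+\sqrt{A^2/|a|^2-(\operatorname{Im}Zw)^2}\ \in(0,v_0/2).
$$

This is the feedforward law $\mu_+$ of Arghir et al., multiplied by $v_0/2$. It is Lipschitz in $w$. For $u\ge0$,

$$
\big||v|-r\big|\le\varepsilon\iff U_{r-\varepsilon}(w)\le u\le U_{r+\varepsilon}(w).\tag{6}
$$

A *controller* is any time-invariant dynamical system that reads $(v_{dc},i,v,w)$ and produces $(i_{dc},\mu)$. It may know all parameters and need not use (2). We consider two objectives.

*(i) Regulation.* A controller is an *$\varepsilon$-regulator* if, for each constant $w^*\in\mathcal S$, the closed loop has a designated equilibrium with $v_{dc}^*=v_0$, $\mu^*\in[0,1]$ and $\big||v^*|-r\big|\le\varepsilon$. The angle $\theta$ is not counted as a state here.

*(ii) Passivity.* An $\varepsilon$-regulator has *shortage* $\nu\ge0$ if each designated equilibrium has a finite nonnegative storage function $\mathcal V$ such that, along all trajectories,

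$$
\mathcal V(T)-\mathcal V(0)\le\int_0^T\big(\nu|\tilde w|^2-\langle\tilde v,\tilde w\rangle\big)\,dt .\tag{7}
$$

The case $\nu=0$ is the passivity objective of Arghir et al., restricted to the AC port and without strictness.

## 3 The Trade-Off between Regulation and Passivity

The trade-off is governed by

$$
\nu^*(\varepsilon)=-\rho+\sup_{p\ne q\in\mathcal S}
\frac{[U_{r-\varepsilon}(p)-U_{r+\varepsilon}(q)]_+\,[\langle a,p-q\rangle]_+}{|p-q|^2}.\tag{8}
$$

The supremum is finite because $U_{r-\varepsilon}$ is Lipschitz and $U_{r-\varepsilon}\le U_{r+\varepsilon}$.

### 3.1 A lower bound for all controllers

**Theorem 1 (Unavoidable shortage).** *Let $0\le\nu<\nu^*(\varepsilon)$. Every $\varepsilon$-regulator has the following properties.*

1. *It does not have shortage $\nu$.*
2. *There are constants $Y_l,s_l\in\mathbb C$ with $\operatorname{Re}(1/Y_l)>\nu$ such that the closed loop with the load $w=Y_lv+s_l$ has two equilibria with different currents in $\mathcal S$.*

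**Proof.** Choose $p,q\in\mathcal S$ for which the quotient in (8) exceeds $\rho+\nu$. Both factors in its numerator are then positive. By (6), the designated equilibria for $p$ and $q$ satisfy $\Delta u\ge U_{r-\varepsilon}(p)-U_{r+\varepsilon}(q)$. Hence (5) gives

$$\langle\Delta v,\Delta w\rangle>\nu|\Delta w|^2 .$$

Apply (7), with the storage function for $q$, to the trajectory resting at the equilibrium for $p$. The left side is zero and the right side is negative. This proves the first statement.

For the second, note that $\Delta v\neq0$. Take $Y_l=\Delta w/\Delta v$ and $s_l=q-Y_lv_q$, where $v_q$ is the equilibrium voltage for $q$. Both equilibria satisfy the load equation, and $\operatorname{Re}(1/Y_l)=\langle\Delta v,\Delta w\rangle/|\Delta w|^2>\nu$. ∎

### 3.2 Attaining the bound

Theorem 1 uses only two steady states at a time. We now show that neither the other steady states nor the transients impose a further restriction.

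**Lemma 2 (Extension with one actuated coordinate).** *Let $E$ be a Euclidean space, $\ell$ a linear functional on $E$, and $X\subset E$ nonempty. Let $f_-\le f_+$ be real functions on $X$, with $f_-$ Lipschitz, such that*

$$[f_-(p)-f_+(q)]_+\,\ell(p-q)\le\|p-q\|^2\qquad(p,q\in X).$$

*Then there is a Lipschitz function $f:E\to\mathbb R$ with $f_-\le f\le f_+$ on $X$ and*

$$(f(p)-f(q))\,\ell(p-q)\le\|p-q\|^2\qquad(p,q\in E).$$

*If $X$ is an affine subspace and $f_-=f_+$ is affine, then $f$ can be chosen affine.*

**Proof.** Let $\Lambda$ be a Lipschitz constant of $f_-$, and let $(\cdot,\cdot)$ be the inner product of $E$. Define

$$k_y(d)=2(y,d)-\|y\|^2\ell(d),\qquad \sigma(d)=\max_{\|y\|\le\Lambda}k_y(d).$$

As the maximum of a bounded family of linear functionals that includes zero, $\sigma$ is nonnegative, sublinear and Lipschitz. The identity $k_y(d)\ell(d)=\|d\|^2-\|d-\ell(d)y\|^2$ gives

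$$\sigma(d)\ell(d)\le\|d\|^2.\tag{9}$$

We claim that $t:=f_-(p)-f_+(q)\le\sigma(d)$ for $p,q\in X$ and $d=p-q$. This is clear if $t\le0$. If $t>0$, then $d\neq0$ and $t\le\Lambda\|d\|$. The choice $y=td/\|d\|^2$ is therefore allowed. By hypothesis it gives $k_y(d)=2t-t^2\ell(d)/\|d\|^2\ge t$.

Now put

$$f(x)=\inf_{q\in X}\{f_+(q)+\sigma(x-q)\}.$$

The claim and $\sigma(0)=0$ give $f_-\le f\le f_+$ on $X$. Subadditivity gives $f(p)\le f(q)+\sigma(p-q)$ on $E$, so $f$ is finite and Lipschitz. The required inequality is symmetric in $p$ and $q$. We may thus assume $\ell(p-q)\ge0$, and it then follows from (9).

In the affine case, the claim says that the linear part of $f_-$ is dominated by $\sigma$. The Hahn–Banach theorem extends it to $E$ with the same bound, and (9) applies again. ∎

Let $z=(i,v)$ if $\nu=0$, and $z=(i,v,w)$ if $\nu>0$. In both cases, write

$$\|z\|^2=R|i|^2+G|v|^2+\nu|w|^2 .$$

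**Lemma 3 (Realizing a steady-state characteristic).** *Let $\nu\ge0$ and $\gamma<\rho+\nu$. Let $u_s:\mathbb C\to\mathbb R$ be Lipschitz, with $\Delta u_s\langle a,\Delta w\rangle\le\gamma|\Delta w|^2$ for all pairs of currents. Let $z(w)$ solve (4) with $u=u_s(w)$. Then there are $\beta\in(0,1)$ and a globally Lipschitz function $f(z)\in[0,v_0/2]$ such that, for all pairs of points,*

$$\Delta f\,\operatorname{Re}\Delta i\le(1-\beta)\|\Delta z\|^2 .\tag{10}$$

*Whenever $u_s(w)\in[0,v_0/2]$, the unique solution of (4) with $u=f(z)$ is $z(w)$. If $u_s$ is affine, $f$ can be chosen as an affine function clipped to $[0,v_0/2]$.*

**Proof.** By (5), any two points of $X=z(\mathbb C)$ satisfy

$$
\|\Delta z\|^2-\Delta u_s\operatorname{Re}\Delta i
=\nu|\Delta w|^2-\langle\Delta v,\Delta w\rangle
\ge(\rho+\nu-\gamma)|\Delta w|^2 .
$$

Since $z(\cdot)$ is Lipschitz, the right side is at least $\beta\|\Delta z\|^2$ for some $\beta\in(0,1)$. Apply Lemma 2 with squared norm $(1-\beta)\|\cdot\|^2$, with $\ell(z)=\operatorname{Re}i$, and with $f_\pm(z)=u_s(i-Yv)$. Clip the resulting function to $[0,v_0/2]$. Clipping multiplies each difference $\Delta f$ by a number in $[0,1]$, so it preserves (10).

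If $u_s(w)\in[0,v_0/2]$, then $f(z(w))=u_s(w)$, so $z(w)$ is a solution. Two solutions with the same $w$ have $\Delta f\operatorname{Re}\Delta i=\|\Delta z\|^2$ by (5). They coincide by (10). ∎

**Theorem 4 (Sharpness).** *Let $\nu\ge0$ and $\nu>\nu^*(\varepsilon)$. There is a globally Lipschitz feedback $u=f(z)\in[0,v_0/2]$ satisfying (10) with the following property. For all sufficiently large $K_p$, all $K_i>0$ and all $K_d\ge0$, this feedback and (2) form an $\varepsilon$-regulator with shortage $\nu$. More precisely, for each $w^*\in\mathcal S$ the function*

$$\mathcal V=\tfrac12\big(M\tilde v_{dc}^2+K_i\tilde\xi^2+L|\tilde i|^2+C|\tilde v|^2\big)$$

*satisfies, globally and for some $c>0$,*

$$\dot{\mathcal V}\le-c\big(\tilde v_{dc}^2+\|\tilde z\|^2\big)+\nu|\tilde w|^2-\langle\tilde v,\tilde w\rangle .\tag{11}$$

*If $\nu=0$, the controller does not measure the load current.*

**Proof.** Choose $\gamma$ with $\rho+\nu^*(\varepsilon)<\gamma<\rho+\nu$. It is positive by (8). Apply Lemma 2 on $\mathbb C$ with squared norm $\gamma|\cdot|^2$, with $\ell=\langle a,\cdot\rangle$, $X=\mathcal S$ and $f_\pm=U_{r\pm\varepsilon}$. Its hypothesis holds by (8). Call the resulting function $u_s$, and take $f$ from Lemma 3.

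For $w^*\in\mathcal S$, take $z^*=z(w^*)$ and $v^*_{dc}=v_0$, and solve (3) for $\xi^*$. This is an equilibrium, and by (6) its amplitude error is at most $\varepsilon$.

Differentiating $\mathcal V$ along (1) and (2) gives

$$
\dot{\mathcal V}=-D\tilde v_{dc}^2-R|\tilde i|^2-G|\tilde v|^2+\tilde u\operatorname{Re}\tilde i-\langle\tilde v,\tilde w\rangle-\tilde v_{dc}B,
$$

where

$$B=\eta L\langle\tilde i,ji^*\rangle+\eta C\langle\tilde v,jv^*\rangle+\tilde u\operatorname{Re}i^*/v_0 .$$

Since $f$ is Lipschitz and $z(\mathcal S)$ is bounded, $|B|\le c_0\|\tilde z\|$ with $c_0$ independent of $w^*$ and of the gains. By (10),

$$
\dot{\mathcal V}\le-D\tilde v_{dc}^2-\beta\|\tilde z\|^2+c_0|\tilde v_{dc}|\,\|\tilde z\|+\nu|\tilde w|^2-\langle\tilde v,\tilde w\rangle .
$$

This implies (11) whenever $D>c_0^2/(4\beta)$. ∎

The function $\mathcal V$ is the storage function of Arghir et al. Theorem 1 shows that no other storage function gives a better threshold. An external current $i_e$ added to $i_{dc}$ contributes $\tilde v_{dc}i_e$ to (11), so the DC port is covered as well.

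**Corollary 5 (Voltage-dependent loads).** *Use the controller of Theorem 4 with a locally Lipschitz load $w=F(v)$ that satisfies $\langle\Delta v,\Delta F\rangle\ge\nu|\Delta F|^2$ for all pairs. Any equilibrium with current in $\mathcal S$ has amplitude error at most $\varepsilon$ and is globally asymptotically stable.*

**Proof.** By Lemma 3, it is the designated equilibrium for its current. The function $\mathcal V$ is positive definite and radially unbounded, and it is nonincreasing by (11). On an invariant set where $\dot{\mathcal V}=0$, we have $\tilde v_{dc}=0$ and $\tilde z=0$. Then (3) gives $\tilde\xi=0$, and LaSalle's principle applies. ∎

The corollary includes all loads $Y_lv+s_l$ with $\operatorname{Re}(1/Y_l)\ge\nu$. By Theorem 1(2), no $\varepsilon$-regulator offers this guarantee when $\nu<\nu^*(\varepsilon)$.

### 3.3 Exact regulation and the least droop

The function $\nu^*$ is nonincreasing. It is lower semicontinuous, being a supremum of continuous functions. Also $\nu^*(\bar\varepsilon)=-\rho$, because all the intervals in (6) then contain $r/|a|$. We may therefore define

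$$\varepsilon^*=\min\{\varepsilon\in[0,\bar\varepsilon]:\nu^*(\varepsilon)\le0\}.$$

Let $\tau\ge0$ and $g^*$ be given by

$$\tau^3+2\tau=\frac{|\chi|}{\rho},\qquad g^*=\rho\,\tau^2\sqrt{1+\tau^2}.\tag{12}$$

**Proposition 6 (The price of passivity).**

1. *An $\varepsilon$-regulator with shortage zero exists if $\varepsilon>\varepsilon^*$, and none exists if $\varepsilon<\varepsilon^*$.*
2. *If $\mathcal S$ has an interior point, then $\nu^*(0)>0$ and $\varepsilon^*>0$.*
3. *If $\mathcal S=\{|w|\le I\}$ and $\phi_0=\arcsin(\bar\varepsilon/r)$, then*

$$
\nu^*(0)=\frac{|Z_o|+|\chi|\sin\phi_0}{2\cos\phi_0}-\frac\rho2,
\qquad
|\varepsilon^*-g^*I|\le\frac{|Z_o|^2I^2}{r}.\tag{13}
$$

**Proof.** For statement 1, by Theorems 1 and 4 it suffices to show that $\nu^*(\varepsilon)<0$ for $\varepsilon>\varepsilon^*$. We have $\partial U_A/\partial A\ge1/|a|$. Passing from $\varepsilon^*$ to $\varepsilon$ therefore lowers each difference $t=U_{r-\varepsilon^*}(p)-U_{r+\varepsilon^*}(q)$ by at least $b=2(\varepsilon-\varepsilon^*)/|a|$. Since $t\le v_0/2$, we have $[t-b]_+\le[1-2b/v_0]_+[t]_+$. The supremum in (8) thus falls strictly below $\rho$.

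For the other statements, rotate the port variables by setting $v'=v|a|/a$ and $w'=w|a|/a$. Then

$$v'=|a|u-Z_ow',\qquad \langle a,w\rangle=|a|\operatorname{Re}w'.\tag{14}$$

If $\varepsilon=0$, the steady state is $v'=re^{-j\phi}$, where $r\sin\phi=\operatorname{Im}(Z_ow')$ and $|\phi|<\pi/2$. By (5) and (8), $\nu^*(0)$ is the larger of $-\rho$ and the supremum of $\langle\Delta v',\Delta w'\rangle/|\Delta w'|^2$. The derivative $\partial v'$ in a unit direction $d$ satisfies

$$\langle\partial v',d\rangle=-\frac{\operatorname{Im}(e^{j\phi}d)\operatorname{Im}(Z_od)}{\cos\phi}.$$

Its maximum over $d$ is

$$\frac{|Z_o|-\operatorname{Re}(Z_oe^{-j\phi})}{2\cos\phi}=\frac{|Z_o|-\chi\sin\phi}{2\cos\phi}-\frac\rho2 .$$

This is positive unless $\phi=\arg Z_o$. Since $\phi$ is not constant on any open set, statement 2 follows. On a disc, the supremum of the difference quotients equals that of the derivatives, and $\phi$ ranges over $[-\phi_0,\phi_0]$. This gives the first formula in (13).

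For the second, write $p'-q'=d_1+jd_2$ and $n_p=\operatorname{Im}(Z_op')$. By (14), $\nu^*(\varepsilon)\le0$ holds exactly when all pairs with $d_1>0$ satisfy

$$
-\chi d_2-\rho\frac{d_2^2}{d_1}\le\sqrt{(r+\varepsilon)^2-n_q^2}-\sqrt{(r-\varepsilon)^2-n_p^2}.\tag{15}
$$

For $A\ge r/2$ and $|n|\le\bar\varepsilon$, we have $0\le A-\sqrt{A^2-n^2}\le2\bar\varepsilon^2/r$. Hence the right side of (15) is within $2\bar\varepsilon^2/r$ of $2\varepsilon$.

The left side is positively homogeneous in $d$. Its maximum over unit vectors is

$$\max_{t\ge0}\frac{|\chi|t-\rho t^2}{\sqrt{1+t^2}}=g^*,$$

because the derivative has the sign of $|\chi|-2\rho t-\rho t^3$. Its maximum over pairs in the disc is therefore $2g^*I$. Comparing the two sides proves the estimate. ∎

A constant modulation has droop $|Z_o|$, measured in volts of amplitude error per ampere in the worst direction. Expanding (12) gives

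$$
\frac{g^*}{|Z_o|}=1-\frac32\Big(\frac{\rho}{|\chi|}\Big)^{2/3}+O\Big(\Big(\frac{\rho}{|\chi|}\Big)^{4/3}\Big)
\qquad\text{as }\rho/|\chi|\to0 .
$$

For a nearly lossless filter at small currents, a passivity-preserving amplitude controller can thus remove almost none of the worst-case voltage error.

### 3.4 Relation to other converter control strategies

The disturbance-decoupling and PI-PBC controllers of Arghir et al. are $0$-regulators. By Proposition 6(2), neither is passive relative to all equilibria in an open set of loads, whatever its gains. This limits the statement in their Section 3.2 that the later designs retain incremental passivity. The statement fails once $\mu_+$ follows the measured current. Their stability theorems assume a constant load current and are unaffected.

The obstruction comes from having only one real input in (4). Suppose instead that the DC voltage is stiff and both components of the switch voltage can be assigned freely. The choice $r+Zi$ then gives $L\dot i=r-v$ and $C\dot v=-Yv+i-w$. This system regulates exactly and is incrementally passive.

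## 4 Stability with Passive Circuits

Passivity in the converter frame does not by itself decide stability in a physical circuit, since that frame moves with the converter. We now use the *synchronous frame* $\hat z=e^{j\delta}z$, where $\delta=\theta-\omega_0t$.

Throughout this section, the DC controller is (2) and $\nu=0$. Thus $\delta=\delta_0+\eta\xi$. The constant $\delta_0$ is set at initialization and is treated as a parameter. The filter equations become

$$
L\dot{\hat i}=-Z\hat i-\hat v+ue^{j\delta}\Big(1+\frac{\tilde v_{dc}}{v_0}\Big),\qquad
C\dot{\hat v}=-Y\hat v+\hat i-\hat w .\tag{16}
$$

A *balanced passive network* has, in each phase, the same real model $\dot x=\mathsf Ax+\mathsf Bv$, $w=\mathsf Cx+\mathsf Dv$. We require $\mathsf A$ to be Hurwitz. We also require a positive definite quadratic storage function whose derivative is at most $v^\top w$. In the synchronous frame, $\mathsf A$ is shifted by $-j\omega_0$ and the storage inequality is unchanged. A *balanced passive load* is such a network with one port.

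### 4.1 Networks of nearly optimal regulators

**Lemma 7 (Passivity in the synchronous frame).** *Let $u=f(i,v)\in[0,v_0/2]$ be globally Lipschitz and satisfy (10). Fix $N>0$ and $K_d\ge0$. For all sufficiently large $K_p$ and $K_i$, every equilibrium with $\|z^*\|\le N$ has a positive definite quadratic storage function $\mathcal W(\tilde\xi,\tilde v_{dc},\hat z-\hat z^*)$ such that, globally and for some $c>0$,*

$$\dot{\mathcal W}\le-c\,\mathcal W-\langle\hat v-\hat v^*,\hat w-\hat w^*\rangle .$$

**Proof.** Put $y=(y_i,y_v)=e^{-j\delta}(\hat z-\hat z^*)$ and $b=|\tilde v_{dc}|+\omega_0|\tilde\xi|$. Since $z=y+e^{-j\eta\tilde\xi}z^*$, we have $\|z-z^*-y\|\le N\eta|\tilde\xi|$.

Let $H=\frac12(L|y_i|^2+C|y_v|^2)$. By (16),

$$
\dot H=-\|y\|^2+\Big\langle y_i,\;u\Big(1+\frac{\tilde v_{dc}}{v_0}\Big)-u^*e^{-j\eta\tilde\xi}\Big\rangle-\langle\hat v-\hat v^*,\hat w-\hat w^*\rangle .
$$

Because $f$ is bounded and Lipschitz, the second entry of the large bracket differs from $f(z^*+y)-f(z^*)$ by at most a constant times $b$. Using (10), we obtain a constant $c_1$, independent of the gains and of the equilibrium, such that

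$$
\dot H\le-\beta\|y\|^2+c_1b\|y\|-\langle\hat v-\hat v^*,\hat w-\hat w^*\rangle .
$$

After enlarging $c_1$, we also have

$$|u\operatorname{Re}i-u^*\operatorname{Re}i^*|=|u\operatorname{Re}\tilde i+\tilde u\operatorname{Re}i^*|\le c_1v_0(\|y\|+b).$$

For $D>\omega_0M$, define

$$H_{dc}=\tfrac12M(\tilde v_{dc}+\omega_0\tilde\xi)^2+\tfrac12(K_i+\omega_0D-\omega_0^2M)\tilde\xi^2 .$$

Equation (3) gives

$$\dot H_{dc}\le-(D-\omega_0M)\tilde v_{dc}^2-\omega_0K_i\tilde\xi^2+c_1b(\|y\|+b).$$

Take $\mathcal W=H+H_{dc}$ and use $2c_1b\|y\|\le\beta\|y\|^2/2+2c_1^2b^2/\beta$. For large $D$ and $K_i$, the negative DC terms strictly dominate the remaining multiple of $b^2$. This proves the claim. ∎

**Theorem 8 (Networks of any size).** *Consider converters $k=1,\dots,n$ with a common nominal frequency $\omega_0$. Give each the feedback of Theorem 4 with $\nu=0$ and a tolerance $\varepsilon_k>\varepsilon_k^*$. Choose its gains as in Lemma 7, with $N_k=\max_{w\in\mathcal S_k}\|z_k(w)\|$. These choices use only that converter's data.*

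*For every balanced passive network joining the converters and all constants $\delta_{0,k}$, the closed loop has an equilibrium in the synchronous frame. If $w_k^*\in\mathcal S_k$ for all $k$, this equilibrium is globally asymptotically stable and its amplitude errors are at most $\varepsilon_k$.*

**Proof.** Freeze all $u_k\in[0,v_{0,k}/2]$ and $\xi_k\in\mathbb R$, and set $\tilde v_{dc,k}=0$. The filters (16) and the network form a linear circuit. It is asymptotically stable by LaSalle's principle applied to its stored energy. Its unique steady state is thus a continuous and bounded function of $(u,\xi)$.

Replace $u_k$ by $f_k(z_k)$, and replace $\xi_k$ by the right side of (3) divided by $K_{i,k}$. This defines a continuous self-map of a sufficiently large compact box. A Brouwer fixed point gives an equilibrium.

Suppose that $w_k^*\in\mathcal S_k$ for all $k$. Lemma 3 gives $z_k^*=z_k(w_k^*)$, which yields the error bounds and $\|z_k^*\|\le N_k$. Add the functions $\mathcal W_k$ and the storage function of the network's state deviation. The port terms cancel, so the derivative is at most $-\sum_kc_k\mathcal W_k$. On a compact invariant set where it vanishes, all converter deviations are zero. The network deviation is then zero too, because $\mathsf A$ is Hurwitz. LaSalle's principle completes the proof. ∎

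### 4.2 The droop threshold for passive loads

A *smooth amplitude loop* is a finite-dimensional controller for $\mu$, used together with (2), that may read $(\xi,v_{dc},i,v,w)$. We require that at $w=0$ the closed loop has an equilibrium with $|v|=r$ and $\mu>0$. The controller must be continuously differentiable near this equilibrium, and the closed-loop Jacobian there must be Hurwitz.

By the implicit function theorem, the equilibrium continues to small constant currents $w$. The *droop* of the loop is

$$g=\big\|\nabla_w|v|\,\big\|\quad\text{at }w=0 .$$

**Theorem 9 (Droop threshold).** *Assume $\chi>0$.*

1. *Consider a smooth amplitude loop with $g<g^*$ and any gains in (2). There are balanced passive loads, each made of two series RLC branches per phase, for which the continued equilibrium has an eigenvalue with positive real part. Their equilibrium currents can be made arbitrarily small.*
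2. *For every $\bar g>g^*$, there are PID gains and a clipped affine feedback $u=f(i,v)$ that form a smooth amplitude loop with $g<\bar g$. With every balanced passive load, this closed loop has a globally asymptotically stable equilibrium in the synchronous frame.*

**Proof.** We prove statement 1 in three steps.

*Step 1: the static gain in the converter frame.* Use the rotated variables (14), so that $v'=r$ at no load. Let $\partial$ denote the derivative of the equilibrium along $w'=td$ at $t=0$, where

$$d=d_1+jd_2=\frac{1-j\tau}{\sqrt{1+\tau^2}}.$$

We have $\operatorname{Re}\partial v'=\partial|v|\ge-g$, and (14) gives $\operatorname{Im}\partial v'=-(\chi d_1+\rho d_2)$. Therefore

$$\langle\partial v',d\rangle\ge-gd_1-d_2(\chi d_1+\rho d_2)=d_1(g^*-g)>0 .$$

*Step 2: the motion of the angle.* The first identity in (5) now gives $\partial u>0$, and the second gives $\operatorname{Re}\partial i>0$. At no load, $u^*>0$, and (5) also gives $\operatorname{Re}i^*>0$. Hence $\partial(u\operatorname{Re}i)>0$, and (3) yields $\partial\delta<0$.

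Turn the synchronous frame by a constant angle so that $\hat v^*=r$. Then $\partial\hat w=d$ and $\partial\hat v=\partial v'+jr\,\partial\delta$. Since $d_2<0$,

$$\langle\partial\hat v,d\rangle=\langle\partial v',d\rangle+r\,d_2\,\partial\delta>0 .$$

The static gain from $\hat w$ to $-\hat v$ is real-linear, so it has the form $x\mapsto\alpha_1x+\alpha_2\bar x$. The last inequality implies $|\alpha_2|>\operatorname{Re}\alpha_1$. Let $\mathbf Z(s)$ be the transfer matrix of the linearized converter from $(\hat w,\overline{\hat w})$ to $-(\hat v,\overline{\hat v})$. Then

$$\mathbf Z(0)=\begin{bmatrix}\alpha_1&\alpha_2\\ \bar\alpha_2&\bar\alpha_1\end{bmatrix}.$$

*Step 3: the load.* Put $X_0=\operatorname{Im}\alpha_1$ and choose $0<R_0<|\alpha_2|-\operatorname{Re}\alpha_1$. Consider the monic quadratic

$$
P_\Omega(\lambda)=\det\big(\mathbf Z(j\Omega)+\operatorname{diag}(\lambda+R_0-jX_0,\ \lambda+R_0+jX_0)\big).
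$$

The polynomial $P_0(\lambda)=(\lambda+R_0+\operatorname{Re}\alpha_1)^2-|\alpha_2|^2$ has a positive root. Fix $\Omega\in(0,\omega_0)$ so small that $P_\Omega$ has a root with positive real part.

For small $h>0$, connect two series RLC branches in parallel. Both have resistance $R_0$ and inductance $1/(2h)$. Their resonant frequencies are $\omega_\pm=\omega_0\pm\Omega+hX_0$. The admittance of this load is

$$Y_h(s)=\sum_\pm\Big(R_0+\frac{s^2+\omega_\pm^2}{2hs}\Big)^{-1}.$$

Since $Y_h(j\omega_0)=O(h)$, the implicit function theorem gives a solution $w=O(h)$ of $w=Y_h(j\omega_0)v(w)$. Let $\mathbf Z_h$ be the converter's transfer matrix at this equilibrium. Its state-space matrices converge to those of $\mathbf Z$. In particular, its state matrix is Hurwitz for small $h$.

Set $s=j\Omega+h\lambda$. Factoring the numerators in $Y_h$ shows that, locally uniformly in $\operatorname{Re}\lambda>0$,

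$$Y_h(s\pm j\omega_0)^{-1}\to\lambda+R_0\mp jX_0\qquad(h\to0).$$

In each limit, one branch is resonant and the other has admittance $O(h)$. Consequently,

$$
\det\Big(\mathbf Z_h(s)+\operatorname{diag}\big(Y_h(s+j\omega_0)^{-1},\,Y_h(s-j\omega_0)^{-1}\big)\Big)\to P_\Omega(\lambda).
$$

By Hurwitz's theorem on zeros, this determinant vanishes at some $s$ with $\operatorname{Re}s>0$ for every sufficiently small $h$. Neither subsystem has an eigenvalue there. A null vector therefore gives a nonzero exponential solution of the linearized interconnection, so $s$ is a closed-loop eigenvalue. This proves statement 1.

For statement 2, write $w'=w_1+jw_2$, choose $\kappa\in(0,1)$, and define

$$|a|\,u_s(w)=r+\kappa\rho\big((1-\tau^2)w_1-2\tau w_2\big).\tag{17}$$

For any difference $\Delta w'=d_1+jd_2$,

$$\Delta u_s\langle a,\Delta w\rangle=\kappa\rho\big(|\Delta w|^2-(\tau d_1+d_2)^2\big)\le\kappa\rho|\Delta w|^2 .$$

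Lemma 3 gives a clipped affine feedback that satisfies (10). The clipping is inactive near no load, by Assumption 1. By (12) and (14), the no-load gradient of $|v|$ with respect to $w'$ tends to $-\rho\tau^2(1,-\tau)$ as $\kappa\to1$. This limit has norm $g^*$, so we can fix $\kappa$ with $g<\bar g$.

With any balanced passive load, an equilibrium exists by the argument of Theorem 8. It satisfies $\langle v^*,w^*\rangle\ge0$. By (5), $\|z^*\|^2\le v_0|i^*|/2$, and so $\|z^*\|\le v_0/(2\sqrt R)$. Choose the gains from Lemma 7 with this value of $N$, which does not depend on the load. The Lyapunov argument of Theorem 8 gives global asymptotic stability. At no load, Lemma 7 gives exponential stability, so the Jacobian is Hurwitz. ∎

Both exact regulators of Arghir et al. have $g=0$, as does integral control of $|v|-r$. When $\chi>0$, statement 1 applies to each of them for every tuning that is exponentially stable at no load. Making the amplitude loop slower does not remove the instability.

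## 5 Numerical Case Study

We evaluate the formulas for the converter of Arghir et al. It has $R=0.1\ \Omega$, $L=0.5$ mH, $C=10\ \mu$F, $\omega_0=100\pi$ rad/s, $v_0=1000$ V and $r=165$ V. Their case study does not list $G$, so we take $G=10^{-4}$ S. We use the disc of radius $I=60$ A, which corresponds to about 10 kVA. Assumption 1 holds, and

$$Z_o\approx(0.1001+0.1571j)\ \Omega,\qquad\tau\approx0.6485,\qquad g^*\approx0.0502\ \Omega .$$

With constant modulation, the worst amplitude error is about $11.2$ V. Estimate (13) gives $\varepsilon^*<3.8$ V. For a lower bound, take $p'=-q'=I(1-j\tau)/\sqrt{1+\tau^2}$ and $\varepsilon=3$ V in (15). The left side is about $6.02$ V and the right side is about $6.002$ V, so the test fails. Hence

$$3.0\ \text{V}<\varepsilon^*<3.8\ \text{V}.$$

For exact regulation, the threshold shortage is $\nu^*(0)\approx0.0486\ \Omega$. Corollary 5 therefore provides a single exact regulator that is globally stable for all static impedance loads with resistive part at least $0.05\ \Omega$ and equilibrium current within rating.

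The unavoidable fraction of the open-loop droop grows as the filter losses decrease:

| $\chi/\rho$ | 1.57 | 3 | 12 | 33 | 135 |
|---|---|---|---|---|---|
| $g^*/\lvert Z_o\rvert$ | 0.27 | 0.45 | 0.74 | 0.86 | 0.94 |

## 6 Conclusions

For the averaged matching-controlled converter at nominal frequency, the two-load test (8) determines how far amplitude regulation and passivity can be combined. Controller dynamics cannot improve this threshold. At zero shortage, a load-current sensor cannot improve it either. With a PID-controlled DC side and an inductive output impedance, the resulting droop $g^*$ is also the threshold for stability of smooth amplitude loops with all balanced passive loads.

We have not settled the boundary cases $\nu=\nu^*(\varepsilon)$ and $g=g^*$. The constructions use known filter parameters, an unconstrained DC source and large DC gains. The destabilizing RLC loads are sharply resonant, and the best accuracy for loads with a bounded quality factor remains open.
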